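# Asymptotically Optimal Two-Level Time Sequences for Deciding between Rarely Failing Slot Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

A laser chaos decision maker solves a two-armed bandit problem by comparing a time series with an adaptive threshold. Existing theory tunes one feature of this series, its autocorrelation coefficient. We ask what can be achieved when the whole series is designed. In the model of Okada *et al.*, we allow every stationary ergodic two-level signal of mean zero, and judge it by its long-run error rate under the worse labeling of the two machines. Let $q_A<q_B$ be their failure probabilities. When the threshold range tends to infinity and then $q_B\to0$, the least error rate is asymptotic to
$$\frac{q_A}{2}\log_2\frac1{q_B}+\frac{q_A^2}{q_B-q_A+2q_A^2},$$
uniformly in $q_A$. It is attained asymptotically by a square wave, tuned to $q_B$, whose pulse widths follow binary digit sums and whose autocorrelation coefficient tends to $+1$. In the same setting, every two-state Markov signal has error rate at least $q_A/(4q_B)$. Even if the threshold range is also optimized, the first term remains an asymptotic lower bound, and the error can vanish as $q_B\to0$ exactly when $(q_B-q_A)/q_A^2\to\infty$.

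## 1. Introduction

Chaotic lasers produce irregular signals at very high rates, and these signals can drive exploration in reinforcement learning. Naruse *et al.* solved two-armed bandit problems by comparing laser chaos with a threshold that is updated after each play, and obtained the best results when successive samples were negatively correlated [1]. Takeuchi *et al.* applied the method to the selection of wireless channels [2].

Okada *et al.* explained the role of correlation with a model in which a two-level Markov signal drives a bounded random walk [3]. In their three reward environments, a negative autocorrelation coefficient was best. Yamagami *et al.* found numerically that the favorable sign is negative when the two reward probabilities sum to more than one, and positive when they sum to less [4]. They also showed mathematically that the coefficient has no effect when the sum equals one. For a related model, Kim derived a criterion for the locally favorable direction of correlation [5].

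These studies optimize within one-parameter families of signals. However, the decision maker accepts any time series, and it is not known how much a one-parameter family leaves unused. Results in neighboring fields do not settle this. Cover and Hellman optimized the automaton in a finite-memory bandit problem [6], whereas here the automaton is fixed and its input is optimized. In queueing theory, the most regular input is often the best one [7,8], which would suggest the alternating signal.

In this study, we determine the least error rate over all two-level signals of mean zero, for a wide threshold range and machines that rarely fail. Tuning the autocorrelation coefficient of a Markov signal, including all the way to alternation, gains at most a factor of two over an uncorrelated signal. Designing the whole signal gains an unbounded factor. For example, with failure probabilities $q$ and $2q$, every Markov signal makes at least one wrong decision in six, while the optimum is asymptotic to $(q/2)\log_2(1/q)$.

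The proofs use several established ideas. We construct stationary states from the remote past, following Loynes [9], and relate persistence probabilities to running extrema, as in [10]. One lower bound uses the path length of binary trees [11]. The other uses entropy increments in a stationary environment, a method familiar from random walk theory [12].

Section 2 describes the model and states the results. Section 3 treats Markov signals. Section 4 proves the lower bound for all signals, and Section 5 constructs a signal that attains it. Section 6 compares the signals and treats finite threshold ranges. Section 7 concludes.

## 2. Laser Chaos Decision Maker: Using an Arbitrary Two-Level Time Series

### 2.1. Model and results

Machines A and B win with probabilities $1>P_A>P_B$. We write
$$q_A=1-P_A,\quad q_B=1-P_B,\quad \Delta=P_A-P_B,\quad \delta=P_A+P_B-1,$$
and assume $\delta>0$ throughout. A *signal* is a stationary ergodic sequence $s=(s_t)_{t\in\mathbb Z}$ with values $\pm1$ and mean zero, independent of the rewards. Balanced periodic sequences with a uniformly random phase are included.

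We use the decision rule of [3], shifting the threshold $T(t)\in\{-N,\dots,N\}$ to $X^N_t=T(t)+N$.

- At $X^N_t=0$, machine A is selected. At $X^N_t=2N$, machine B is selected.
- At all other levels, A is selected if $s_t=1$ and B if $s_t=-1$.
- The threshold rises by one if A fails or B wins, and falls by one otherwise. A move out of $\{0,\dots,2N\}$ is cancelled.

Let $U_t$ be independent uniform variables on $[0,1]$. At time $t$, A fails if $U_t<q_A$, and B wins if $U_t<P_B$. Since $q_A<P_B$, two thresholds driven by the same $s$ and $U$ keep their order. Moreover, $2N$ consecutive values $U_t\ge P_B$ send every threshold to $0$. Hence there is a unique stationary version, which we use from now on. The probability of selecting B converges, from any initial threshold, to its stationary value $\mathcal E_N(s)$. This *error rate* is one minus the long-run correct decision rate.

Lemma 1 below shows that $\mathcal E(s)=\lim_{N\to\infty}\mathcal E_N(s)$ exists. The designer does not know which machine is better, and exchanging the labels amounts to replacing $s$ by $-s$. We therefore define
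$$\mathcal E^*=\inf_s\max\{\mathcal E(s),\mathcal E(-s)\},\qquad \mathcal E^{**}=\inf_{N,s}\max\{\mathcal E_N(s),\mathcal E_N(-s)\}\le\mathcal E^*.$$
Put
$$\Lambda=\log_2\frac1{q_B},\qquad \Phi=\frac{q_A\Lambda}{2}+\frac{q_A^2}{\Delta+2q_A^2}.$$
Except in the proof of Lemma 1, asymptotic notation refers to $q_B\to0$ and is uniform in $q_A\in(0,q_B)$, in the signal, and in $N$.

**Theorem 1.** *As $q_B\to0$, we have $\mathcal E^*=(1+o(1))\Phi$. More precisely, every signal satisfies $\mathcal E(s)\ge(1-o(1))\Phi$, and there is a periodic signal, depending only on $q_B$, with $\mathcal E(\pm s)\le(1+o(1))\Phi$. Its autocorrelation coefficient $\mathbb E[s_0s_1]$ tends to $1$.*

**Theorem 2.** *Along any sequence of environments with $q_B\to0$:*

*(i) $\mathcal E^{**}\ge(1-o(1))q_A\Lambda/2$, with asymptotic equality if $\Delta\Lambda/q_A\to\infty$.*

*(ii) $\mathcal E^{**}\to0$ if and only if $\Delta/q_A^2\to\infty$.*

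### 2.2. Errors as unrepaired failures

Let $\Pi_N=\Pr(X^N_0\ge1)$. The mean attempted move of the threshold is $1-2P_A+2\delta\mathcal E_N$. Cancellations add $P_A(1-\Pi_N)-P_B\Pr(X^N_0=2N)$. The total is zero by stationarity, so
$$q_A+2\delta\mathcal E_N=P_A\Pi_N+P_B\Pr(X^N_0=2N).\tag{1}$$

Let $\xi_t=\pm1$ be the move that an interior threshold would make at time $t$. We write $\xi_t=-s_t+\nu_t$. Here $\nu_t=2$ if $s_t=1$ and A fails, $\nu_t=-2$ if $s_t=-1$ and B fails, and $\nu_t=0$ otherwise. Given $s$, the moves are independent, and
$$\mathbb E[\xi_t\mid s]=-\Delta-\delta s_t,\qquad \operatorname{Var}(\xi_t\mid s)\ge4P_Aq_A.\tag{2}$$
Define the *free walk* $S$ and the *noiseless path* $h$, up to additive constants, by
$$S_{t+1}-S_t=\xi_t,\qquad h_{t+1}-h_t=-s_t.$$
Their descent times are
$$L_t=\inf\{k\ge1:S_{t+k}<S_t\},\qquad L^0_t=\inf\{k\ge1:h_{t+k}<h_t\}.$$
The pair $(s,U)$ is ergodic, so $S_t/t\to-\Delta$ almost surely as $t\to\pm\infty$.

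Step $r$ is *open at time* $t>r$ if $S_j>S_r$ for all $r<j\le t$. The number of open steps in $[a,t)$ is $S_t-\min_{[a,t]}S$. The total number of open steps is thus
$$M_t=S_t-\min_{r\le t}S_r<\infty,\qquad M_{t+1}=(M_t+\xi_t)^+.$$
Step $r$ is *marked* if $U_r<q_A$. Marked steps go up. Given $s$ and $\xi$, the upward steps are marked independently, with probability $1$ if $s_r=1$ and $q_A/P_B$ if $s_r=-1$. Both probabilities are at least $q_A$.

As long as it avoids $2N$, the threshold follows the *half-line rule*: it moves by $\xi_t$ when positive, and it leaves $0$ exactly at marked steps. Under this rule, starting from $0$ at time $a$,
$$X_t\ge1\iff\text{some marked step in }[a,t)\text{ is open at time }t.\tag{3}$$
Indeed, if $X_t\ge1$, the last departure from $0$ is marked and open. This also gives $X_t\le M_t$. Conversely, if $r$ is marked and open, induction gives $X_j\ge S_j-S_r\ge1$ for $r<j\le t$, whatever the initial state.

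We define the stationary half-line process $X$ by starting from $0$ at any earlier time at which $M$ vanishes. Then
$$\Pi:=\Pr(X_0\ge1)=\Pr(\text{some marked step is open at time }0).$$

**Lemma 1.** *Almost surely, $X^N_0=X_0$ for all large $N$. Consequently, $\mathcal E(s)=\Pr(X_0\ge1,\ s_0=-1)$, and*
$$q_A+2\delta\mathcal E(s)=P_A\Pi.\tag{4}$$

*Proof.* Call $r$ an exit if $U_r\ge P_B$ and $S_j\le S_{r+1}$ for all $j>r$. The walk attains its maximum over future times, so the second condition has positive probability by stationarity. The first is independent of it. By the ergodic theorem, there is an exit $r\in[-8N/\Delta,-4N/\Delta]$ for all large $N$.

We have $X^N_{r+1}<2N$. From then on, $X^N$ follows the increments of $S$ without visiting $2N$ until it reaches $0$. This happens before time $-N/\Delta$, because $S$ has fallen by at least $3N-o(N)$ by that time.

Since $M_j=o(|j|)$ as $j\to-\infty$, we also have $M_j<2N$ on $[-8N/\Delta,0]$ for large $N$. After reaching $0$, the threshold therefore follows the half-line rule and stays at most $M_j$ until time $0$. Both $X^N$ and $X$ vanish at the last time $t\le0$ with $M_t=0$, and they agree from then until time $0$. Now let $N\to\infty$ in (1). ∎

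Since $P_A,\delta\to1$ and $q_A=o(\Phi)$, equation (4) reduces Theorem 1 to matching bounds $(2+o(1))\Phi$ for $\Pi$.

## 3. Effectiveness of Markov Time Series on Decision Making

The signal of [3] changes sign with probability $(1-\lambda)/2$ at each step. The next bound is not asymptotic in the reward probabilities.

**Proposition 1.** *For $\lambda=0$, we have $\mathcal E(s)=q_A/(2q_B)$. No $\lambda\in(0,1)$ gives a smaller value, and every $\lambda\in[-1,1)$ satisfies*
$$\mathcal E(s)\ge\frac{q_A}{2(q_B+\Delta)}\ge\frac{q_A}{4q_B}.$$

*Proof.* Let $a_\pm=\Pr(X_0=0,\ s_0=\pm1)$, so that $\mathcal E=\frac12-a_-$ and $\Pi=1-a_+-a_-$.

Suppose $\lambda\ge0$. The past of the signal given $s_0=1$ stochastically dominates its past given $s_0=-1$. Raising signal values can only lower the moves $\xi_t$, and it leaves the marks unchanged. Hence $a_+\ge a_-$ by (3), that is, $\Pi\le2\mathcal E$, with equality if $\lambda=0$. Since $P_A-\delta=q_B$, equation (4) gives the first two assertions.

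Suppose $\lambda<0$, and put $c_\pm=\Pr(X_1=0,\ s_0=\pm1)$. Then $c_++c_-=a_++a_-$ and $c_-\ge P_Aa_-$. Therefore
$$a_+=\tfrac{1+\lambda}2c_++\tfrac{1-\lambda}2c_-\ge\tfrac{1+\lambda}2(a_++a_-)-\lambda P_Aa_-,$$
which implies $a_+\ge P_Aa_-$. Thus $\Pi\le q_A/2+(1+P_A)\mathcal E$, and (4) yields
$$\mathcal E\ge\frac{q_A+q_A^2}{2(q_B+\Delta+q_A^2)}\ge\frac{q_A}{2(q_B+\Delta)}.\qquad∎$$

## 4. Theoretical Limit of Decision Making Using Any Signal

We divide the steps open at time $0$ into *recent* steps, which lie in a window $[-W,0)$, and *old* steps, which precede it. Recent steps produce the first term of $\Phi$ and old steps produce the second. We set
$$W=\left\lfloor\frac1{q_B\Lambda}\right\rfloor,\qquad \eta=q_BW=o(1),$$
and take $q_B$ small enough that $\eta<1/2$. Given $s$, the noise $\nu$ vanishes on any specified $W$ steps with probability at least $1-\eta$.

### 4.1. Recent failures

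**Lemma 2.** *For every signal, $y=\mathbb E\min(L^0_0,W)$ satisfies $y+\log_2y\ge\log_2W-2$.*

*Proof.* For $0\le t<W$, let
$$\mathcal R_t=\{r\in[0,t]:h_r=\min_{[r,t]}h\}.$$
By stationarity, $\mathbb E|\mathcal R_t|=\mathbb E\min(L^0_0,t+1)\le y$.

Define the parent of $t$ to be the largest element $r$ of $\mathcal R_t\setminus\{t\}$, if there is one. Then $\mathcal R_t=\mathcal R_r\cup\{t\}$. We obtain a forest in which $t$ has depth $|\mathcal R_t|$, counting roots as depth one.

If $r$ is the parent of $t$, then $h_j>h_t\ge h_r$ for $r<j<t$. Hence either $t=r+1$, or $t$ is the first return of $h$ to level $h_r$. Each vertex therefore has at most two children.

The roots are the strict running minima of $h$. Their number is $\gamma=1+h_0-\min_{[0,W-1]}h$. The last visit to each level from this minimum up to $h_{W-1}$ belongs to $\mathcal R_{W-1}$. Since $\mathbb E[h_{W-1}-h_0]=0$, it follows that $\mathbb E\gamma\le y$.

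At most $\gamma2^k$ vertices have depth at most $k$. Consequently,
$$\sum_{t=0}^{W-1}|\mathcal R_t|\ge\sum_{k=0}^{\lfloor\log_2(W/\gamma)\rfloor}(W-\gamma2^k)\ge W\left(\log_2\frac W\gamma-2\right).$$
Take expectations and apply Jensen's inequality. ∎

Let $Y$ be the event that some recent marked step is open at time $0$. For $1\le j\le W$, consider the event that step $-j$ is the first marked step of the window and $L_{1-j}\ge j$. These events are disjoint and imply $Y$. Lemma 2 therefore gives
$$\Pr(Y)\ge q_A(1-\eta)\,\mathbb E\min(L_0,W)\ge q_A(1-\eta)^2y\ge(1-o(1))q_A\Lambda.\tag{5}$$

### 4.2. Old failures

Random rewards add entropy to the walk, and the signal cannot remove it by shifting the walk back and forth. The next lemma turns this into a bound on the number $M'$ of old steps open at time $0$.

**Lemma 3.** *For every signal and every $w\in(0,1)$,*
$$\mathbb E[1-w^{M'}]\ge\frac{1-2\eta}{1+\Gamma}-3(1-w),\qquad \Gamma=\frac{2\Delta\ln(1/w)}{P_Aq_A(1-w^2)^2}.$$

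*Proof.* Put $\alpha=\ln(1/w)$. Let $G$ be an independent geometric variable with $\Pr(G\ge k)=w^k$ for $k\ge0$, and set $V_t=M_t-G$. Shannon entropy $H$ and mutual information $I$ are computed in nats, for a fixed realization of $s$. Define
$$\Psi(V)=H(V)+\alpha\,\mathbb E[V\mid s].$$
By (2), the ergodic theorem and Hoeffding's inequality,
$$\mathbb E[M_t\mid s]\le\sum_{k\ge1}\mathbb E[(S_t-S_{t-k})^+\mid s]<\infty\quad\text{almost surely}.$$
Hence $\Psi(V_t)$ is a finite stationary sequence.

The conditional laws of $V_t+\xi_t$ and $V_{t+1}=(M_t+\xi_t)^+-G$ agree on the positive integers. On the integers $i\le0$, the second law is proportional to $e^{\alpha i}$. By Gibbs' inequality, this shape maximizes $\sum_{i\le0}p_i(\alpha i-\ln p_i)$ for a given total mass. Since $\xi_t$ and $V_t$ are independent given $s$,
$$\Psi(V_{t+1})\ge\Psi(V_t+\xi_t)=\Psi(V_t)+I_t-\alpha(\Delta+\delta s_t),$$
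where $I_t=I(\xi_t;V_t+\xi_t)\in[0,\ln2]$. Sum over $0\le t<k$ and divide by $k$. By stationarity, $(\Psi(V_k)-\Psi(V_0))/k\to0$ in probability. The ergodic theorem then gives
$$\mathbb EI_0\le\alpha\Delta.\tag{6}$$

We now bound $I_0$ from below. Let $d=h_0-\min_{[-W,0]}h$, which is determined by $s$, and put
$$f=\Pr(V_0\le d\mid s)=\mathbb E[w^{(M_0-d)^+}\mid s],\qquad f'=\Pr(V_0\le d-2\mid s).$$
The event $\{V_0+\xi_0\le d-1\}$ has probability $f$ when $\xi_0=-1$ and $f'$ when $\xi_0=1$. On $[f',f]$, the second derivative of the binary entropy is at most $-1/(f(1-f'))$. Data processing and (2) thus give
$$I_0\ge\frac{P_Aq_A}{2}\cdot\frac{(f-f')^2}{f(1-f')}.\tag{7}$$

If the window is free of noise, then $M_0\ge d$. Hence
$$f-f'\ge(1-w^2)\,\mathbb E[w^{M_0-d};\,M_0\ge d\mid s]\ge(1-w^2)(f-\eta)^+.$$
Also $((f-\eta)^+)^2/f\ge f-2\eta\ge f'-2\eta$. Combining these facts with (6), (7) and Jensen's inequality yields
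$$\Gamma\ge\mathbb E\frac{f'-2\eta}{1-f'}\ge\frac{1-2\eta}{\mathbb E[1-f']}-1.$$

Finally, let $K$ count the steps of the window with $\nu_t=2$. Then $M_0-M'\le d+2K$ and $\mathbb EK\le1/2$. Therefore
$$\mathbb E[1-f']\le\mathbb E[1-w^{M'+2K+2}]\le\mathbb E[1-w^{M'}]+3(1-w).\qquad∎$$

### 4.3. Adding the two contributions

Fix $\varepsilon\in(0,1]$ and take $w=1-q_A/\varepsilon$. Given $s$ and $\xi$, some old open step is marked with probability at least
$$1-(1-q_A)^{M'}\ge\varepsilon(1-w^{M'}),$$
by concavity of $x\mapsto1-(1-x)^{M'}$. This event is conditionally independent of $Y$, and the right side is at most $\varepsilon$. Hence
$$\Pi\ge(1-\varepsilon)\Pr(Y)+\varepsilon\,\mathbb E[1-w^{M'}].$$
Here $\Gamma=(1+o(1))\varepsilon\Delta/(2q_A^2)$. By (5) and Lemma 3,
$$\Pi\ge(1-o(1))\left[(1-\varepsilon)q_A\Lambda+\frac{2q_A^2}{\Delta+2q_A^2/\varepsilon}\right]-3q_A.\tag{8}$$

Every sequence of environments has a subsequence on which $q_A^2/\Delta$ either tends to zero or stays bounded away from zero. In the first case, take $\varepsilon$ arbitrarily small in (8). In the second, take $\varepsilon=1$ and note that $q_A\Lambda\to0$. In both cases $\Pi\ge(2-o(1))\Phi$. This proves the lower bound in Theorem 1.

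## 5. Construction of a Time Series that Attains the Limit

The proof of Lemma 2 suggests arranging the valleys of $h$ as a balanced binary tree. The peaks must be arranged in the same way, because the signal has to work after a change of sign. The following steps achieve both.

(1) Let $n$ be the largest even integer with $2^nn^{5/8}\le1/q_B$. Put $R=n/2$, $b=\lceil n^{1/2}\rceil$ and $m=\lceil n^{1/4}\rceil$.

(2) A *pulse of width* $g$ consists of $g$ plus signs, $2g$ minus signs and $g$ plus signs. A pulse of width zero is empty.

(3) Let $\sigma(j)$ be the number of ones in the binary expansion of $j$, and let $g_j=(\sigma(j)-R)^+$. A *block* consists of pulses of widths $g_0,g_1,\dots,g_{2^n-1}$, followed by a closing pulse of width $R+b$.

(4) A *period* consists of $m$ blocks followed by one pulse of width $R+2b$. Repeat it, with a uniformly random phase.

The moments of the binomial distribution give $\sum_jg_j\asymp2^n\sqrt n$ and $\sum_jg_j^2\le2^nn/4$. The block length $\beta$ and the period length $\ell$ therefore satisfy
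$$n\sim\Lambda,\qquad \ell\sim m\beta,\qquad q_B\beta\asymp n^{-1/8},\qquad q_B\ell\asymp n^{1/8}.\tag{9}$$
There are two sign changes per nonempty pulse, so $\mathbb E[s_0s_1]=1-O(n^{-1/2})$.

Normalize $h$ to vanish at the ends of the pulses. A nonempty pulse of width $g$ then contains exactly one local minimum of $h$, at level $-g$, which we call its *valley*. The mean of $h$ is zero and its minimum is $-(R+2b)$. These properties also hold for $-s$, and the proof below covers both signs.

Put $w=1-q_A/P_B$. If no open step has $s_r=1$, the conditional probability that an open step is marked equals $1-w^{M_0}$. The expected number of open steps with $s_r=1$ is $q_A\mathbb E[L_0;\,s_{-1}=1]$, by stationarity. Thus
$$\Pi\le\mathbb E[1-w^{M_0}]+q_A\,\mathbb E[L_0;\,s_{-1}=1].\tag{10}$$

**Lemma 4.** *For this signal and its negative,*
$$\mathbb E[1-w^{M_0}]\le(1+o(1))\left[q_AR+\frac{2q_A^2}{\Delta+2q_A^2}\right].$$

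*Proof.* Let $Z=\sup_{r\le0}\sum_{r\le t<0}\nu_t$. Then $M_0\le(h_0+R+2b)+Z$, so
$$\mathbb E[1-w^{M_0}]\le(1-w)(R+2b)+\mathbb E[1-w^Z].$$
The first term is $(1+o(1))q_AR$.

For the second, let $z=P_Aq_B/(q_AP_B)=1+\Delta/(q_AP_B)$. Direct calculation gives $\mathbb E[z^{\nu_t/2}\mid s]=(P_A/P_B)^{s_t}$. Given $s$, the products $\prod_{t=-k}^{-1}z^{\nu_t/2}(P_B/P_A)^{s_t}$ therefore form a martingale of mean one. Sums of consecutive signal values are at most $2R+4b$ in absolute value. Doob's inequality gives
$$\Pr(Z\ge2k)\le(P_A/P_B)^{2R+4b}z^{-k}=(1+o(1))z^{-k}.$$
Since $Z$ is even,
$$\mathbb E[1-w^Z]=\sum_{k\ge1}(1-w^2)w^{2k-2}\Pr(Z\ge2k)\le(1+o(1))\frac{1-w^2}{z-w^2}.$$
The claim follows from $1-w^2\sim2q_A$. ∎

**Lemma 5.** *For this signal and its negative,*
$$\mathbb E[L_0;\,s_{-1}=1]\le(1+o(1))R+o(q_B/\Delta).$$

*Proof.* Fix the phase. The quantity to be bounded is $\ell^{-1}\sum_{t\in\mathcal D}\mathbb EL_t$, where $\mathcal D$ is the set of times in one period that $h$ reaches by a downward step.

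*Noiseless descent times.* We first show that
$$\sum_{t\in\mathcal D,\ h_t\ge-R}L^0_t\le\ell\,(R+O(\sqrt n)).\tag{11}$$
If $t\in\mathcal D$ is not a valley, then $L^0_t=1$. For the rest, we count at each time $u$ the valleys $t$ with $h_t\ge-R$ and $t\le u<t+L_t^0$.

The closing pulse of a block goes below all earlier valleys of that block. So we may assume that $u$ lies in pulse $J$ of a block, with $J=2^n$ for the closing pulse, and that the valley lies in a pulse $j\le J$ of the same block.

If $j<J$, no intermediate pulse is wider than pulse $j$. As $g_j\ge1$, this means $\sigma(i)\le\sigma(j)$ for $j<i<J$. At the highest binary digit where $j$ and $J$ differ, $j$ has a zero and $J$ has a one. All lower digits of $j$ must be ones, since otherwise changing one of them to a one would give a forbidden $i$. There are thus at most $\sigma(J)$ such $j$.

Including $j=J$, the count is at most $R+g_J+1$ for $J<2^n$, and at most $2$ in the closing pulse. Summing over $u$ gives at most $\ell(R+1)+4m\sum_Jg_J^2$, which proves (11).

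*Descent over several periods.* Over one period, $S$ falls by $2\zeta$, where $\zeta$ is the difference of independent $\mathrm{Bin}(\ell/2,q_B)$ and $\mathrm{Bin}(\ell/2,q_A)$ variables. Its mean is $\Delta\ell/2$. Its variance is of order $q_B\ell\to\infty$, so $\Pr(\zeta\ge0)\ge1/3$ for small $q_B$ by the central limit theorem.

The law of $\zeta$ is log-concave, being a shifted convolution of Bernoulli laws. Its mean residual life is therefore nonincreasing. For integers $x\ge1$ in its support,
$$\mathbb E[\zeta-x\mid\zeta\ge x]\le\mathbb E[\zeta\mid\zeta\ge0]\le3\,\mathbb E|\zeta|.$$
This bounds the mean overshoot of $S$ observed once per period. By Wald's identity, the mean time for $S$ to fall by more than $k\ge0$ is at most $(k+\omega)/\Delta$, where
$$\omega=O\big(\sqrt{q_B\ell}+\Delta\ell\big)=O(n^{1/8}).$$

Let $\tau\ge t$ be the next time at which $h=-(R+2b)$. Call a step with $\nu=2$ an *upset*, and let $K_t$ count the upsets in $[t,\tau)$. Since $S_\tau-S_t\le2K_t$,
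$$\mathbb EL_t\le\mathbb E\min(L_t,\tau-t)+\Delta^{-1}\,\mathbb E[\omega+2K_t;\ L_t>\tau-t].\tag{12}$$
The variable $K_t$ is stochastically dominated by $K\sim\mathrm{Bin}(\ell,q_B)$. Since $\mathbb EK=O(n^{1/8})$ and $b\ge\sqrt n$, Chernoff's bound gives
$$\rho:=\mathbb E[\omega+2+2K;\ K\ge b/2-1]=o(n^{-2}).$$
We now estimate the contributions to $\ell^{-1}\sum_{t\in\mathcal D}\mathbb EL_t$.

**[CASE 1]** $h_t\ge-R$.

Within $2\beta$ steps, and no later than $\tau$, the path $h$ reaches level $-(R+b)$. For $L_t$ to extend beyond that time, at least $b/2$ upsets are needed. Also, $L_t>L^0_t$ requires an upset among the first $L^0_t$ steps. Take a union bound over the position of this upset. The other upsets are independent of it, so (12) gives
$$\mathbb EL_t\le L^0_t+q_BL^0_t\,(2\beta+\ell\rho+\rho/\Delta).$$
By (9) and (11), these times contribute at most $(1+o(1))R+o(q_B/\Delta)$.

**[CASE 2]** $h_t<-R$ and $t$ is not a valley.

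Here $L_t=1$ unless step $t$ is an upset, so $\mathbb EL_t\le1+q_B(\ell+O(n)/\Delta)$. There are $O(mb)$ such times. Since $\ell\ge2^n$ and $q_B/\Delta\ge1$, they contribute $o(q_B/\Delta)$.

**[CASE 3]** $t$ is one of the $m$ valleys at level $-(R+b)$.

The event $L_t>\tau-t$ requires $K_t\ge b/2$, so $\mathbb EL_t\le\ell+\rho/\Delta$. These times contribute at most $m+m\rho/(\ell\Delta)=o(R)+o(q_B/\Delta)$.

**[CASE 4]** $t$ is the valley at level $-(R+2b)$.

Here $\mathbb EL_t\le\omega/\Delta$. The contribution is $O(1)+O\big((q_B\ell)^{-1/2}\big)\,q_B/\Delta$.

Adding the four cases proves the lemma. ∎

Since $2R\sim\Lambda$ and $q_B/\Delta=1+q_A/\Delta$, inequality (10) and the two lemmas give
$$\Pi\le(2+o(1))\Phi+o(q_A^2/\Delta).$$
Along a sequence on which $q_A^2/\Delta$ is bounded, the last term is $o(\Phi)$. Along a sequence on which it tends to infinity, $2\Phi\to1$ and we use $\Pi\le1$. Thus $\Pi\le(2+o(1))\Phi$ uniformly, which completes the proof of Theorem 1.

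## 6. Evaluation

Table 1 compares the three levels of design, using Proposition 1 and Theorem 1. In the last two rows, Markov signals do no better than guessing in the limit.

Table 1: Error rates for an infinite threshold range, as $q=q_A\to0$. The constant $c>0$ is fixed.

| $q_B$ | Uncorrelated signal | Best Markov signal | Best signal |
|---|---|---|---|
| $2q$ | $1/4$ | $\ge1/6$ | $\sim(q/2)\log_2(1/q)$ |
| $q+q^{3/2}$ | $\to1/2$ | $\to1/2$ | $\sim\sqrt q$ |
| $q+cq^2$ | $\to1/2$ | $\to1/2$ | $\to1/(c+2)$ |

It remains to show that a finite threshold range removes neither the logarithmic cost nor the resolution limit $q_A^2$.

*Proof of Theorem 2(i).* Use the window and the event $Y$ of Section 4. If $Y$ occurs and $X^N$ avoids $2N$ during $[-W,0]$, then $X^N_0\ge1$ by the argument for (3). If $X^N$ does visit $2N$ in this interval, it stays there from its first visit until time $0$ with conditional probability at least $1-\eta$. Hence $\Pi_N\ge(1-\eta)\Pr(Y)$. Equations (1) and (5) give the lower bound. If $\Delta\Lambda/q_A\to\infty$, then $\Phi\sim q_A\Lambda/2$, and Theorem 1 gives the matching upper bound. ∎

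*Proof of Theorem 2(ii).* If $\Delta/q_A^2\to\infty$, then $\Phi\to0$, so $\mathcal E^{**}\to0$.

For the converse, suppose that along some subsequence $\Delta=O(q_A^2)$, while $\mathcal E_N(s)$ and $\mathcal E_N(-s)$ tend to zero for suitable $N$ and $s$. By (1), $\Pi_N(s)$ and $\Pi_N(-s)$ also tend to zero.

Now take $W=\lceil q_A^{-3}\rceil$. At time $-W$, start two thresholds at $0$ and $2N$, driven by the same $s$ and $U$. Let $\mathcal A$ be the event that the lower one is at $0$ at time $0$. Let $\mathcal B$ be the event that the upper one is at $2N$ at time $0$. By monotonicity, $\Pr(\mathcal A^c)\le\Pi_N(s)\to0$.

Write $\Pr'$ for the law with $P_A$ and $P_B$ exchanged. The reflection $x\mapsto2N-x$ gives $\Pr'(\mathcal B^c)\le\Pi_N(-s)\to0$. Each $U_t$ issues one of three instructions: move up, move toward the end belonging to the selected machine, or move down. Their probabilities are $(q_A,\delta,q_B)$ under $\Pr$ and $(q_B,\delta,q_A)$ under $\Pr'$. The second moment of the one-step likelihood ratio under $\Pr'$ is
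$$\frac{q_A^2}{q_B}+\delta+\frac{q_B^2}{q_A}\le1+\frac{2\Delta^2}{q_A}.$$
By the Cauchy–Schwarz inequality,
$$\Pr(\mathcal B^c)^2\le e^{2W\Delta^2/q_A}\,{\Pr}'(\mathcal B^c)\to0.$$
Thus $\Pr(\mathcal A\cap\mathcal B)\to1$.

On $\mathcal A\cap\mathcal B$, the two thresholds never meet. The lower one therefore avoids $2N$, and by (3) no marked step of the window is open at time $0$. If $S_0-S_{-W}=k>0$, at least $k$ steps of the window are open, so this has probability at most $P_A^k$ given $s$ and $\xi$. If $k<0$, the reflected argument for the upper threshold gives the bound $P_B^{|k|}\le P_A^{|k|}$. Hence
$$\Pr(\mathcal A\cap\mathcal B)\le\mathbb E\exp(-q_A|S_0-S_{-W}|).$$

Given $s$, the variable $q_A(S_0-S_{-W})$ is a sum of independent terms of absolute value $q_A$. Its variance is at least $2$ by (2). By the Berry–Esseen theorem, it lies in $[-1,1]$ with probability at most $\pi^{-1/2}+o(1)$. Therefore $\limsup\Pr(\mathcal A\cap\mathcal B)\le\pi^{-1/2}+e^{-1}<1$, a contradiction. ∎

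## 7. Conclusion

We determined the least long-run error rate of the two-level laser chaos decision maker, for a wide threshold range and rarely failing machines. It is the sum of two costs. After a failure of the better machine, the threshold needs time to return to its end position. The best signal organizes its valleys as a binary tree and keeps this cost to about $\frac12\log_2(1/q_B)$ wrong decisions per failure. In addition, random rewards make the threshold diffuse, which sets a resolution limit of order $q_A^2$ for the gap between the machines.

In this regime, the autocorrelation coefficient is a poor guide to the quality of a signal. Positive correlation never helps a Markov signal, yet an asymptotically optimal signal has a coefficient tending to $+1$.

The results have three limitations. They concern long-run accuracy and do not address the time needed to reach it. The relative error in our upper bound decays only as a power of $\log(1/q_B)$, so we make no claim of optimality for the moderate probabilities and small $N$ examined in [3]. Finally, we have not determined whether optimizing a finite $N$ can improve the second term of $\Phi$, beyond what Theorem 2 states.
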